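# Balanced Active Inference with a Large Pool: The Oracle Variance at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Active inference estimates a mean from $n$ unlabeled instances, of which only $m$ can be labeled. Chen, Zhou, Peng and Wang state a central limit theorem for a balanced version with prescribed sampling probabilities. They assume a non-vanishing labeling fraction, a conjectured property of the cube method, and an accurate model of the prediction error. We give a two-round balanced design that needs none of these assumptions. Its estimator is unbiased and asymptotically normal, and its variance is theirs minimized over all sampling probabilities above a chosen floor. We then determine how fast the oracle variance can be approached. Suppose the prediction bias has Hölder smoothness $\beta$ and the noise level has smoothness $\gamma\le1$, with $\beta\le 2\gamma+d$ in dimension $d$. The minimax normalized excess risk has order

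$$m^{-2\beta/d}+m^{-\alpha/(\alpha+d)}+n^{-2\gamma/(2\gamma+d)},\qquad \alpha=\max(\beta,2\gamma).$$

The lower bound covers all unbiased adaptive procedures, and all procedures when $d>\alpha(\alpha-\gamma)/\gamma$. Thus additional unlabeled data improve the rate exactly when $\beta>2\gamma$.

## 1 Introduction

In many studies features are cheap and labels are expensive. Active inference [2] uses a prediction model to decide which instances to label, and corrects the predictions by inverse probability weighting. Chen et al. [1] replace its independent sampling by the cube method. Their Theorem 1 states that the prediction error then disappears from the asymptotic variance.

That theorem leaves three issues open. It assumes a conjecture from [4] and an uncertainty model that recovers the magnitude of the prediction bias. It takes the sampling probabilities as given, although the best ones depend on the unknown noise level. Finally, it requires a fixed fraction of the pool to be labeled, so it cannot say what a much larger pool is worth.

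We address these issues by using the cube method differently. We group nearby instances into small clusters and run the flight phase on the clusters, with no landing phase. This leaves a few positively weighted clusters that reproduce the local polynomial moments of the pool exactly. All labels are spent on these clusters, so the noise level has to be learned only there. A larger pool allows tighter clusters, on which the noise level is closer to constant.

Our contributions are as follows.

- We prove asymptotic normality with the optimized variance, and give a consistent variance estimator, under second moments and for any labeling fraction.
- We bound the excess risk in finite samples, as a function of both the budget and the pool size.
- We prove a matching lower bound, with no logarithmic gap.
- We show that traditional active inference, even in sequential form, cannot obtain this gain from a large pool.

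**Related work.** *(1) Label inference.* Active inference builds on prediction-powered inference [3]. Recent work optimizes the labeling policy [5] or fixes the sample size [6]. Our benchmark is the efficiency bound for adaptive designs of Armstrong [7]. Cytrynbaum [8] attains such an optimized bound to first order, using fine stratification and a pilot study. Our main concern is the next order.

*(2) Rates of convergence to the bound.* For experiments with assignment probability one half, Cytrynbaum [9] proves the minimax excess variance $n^{-2\beta/d}$ for the unadjusted estimator when $\beta\le1$ and $d\ge3$, with extensions to higher smoothness. Our first term is the counterpart of this rate. Li, Simchi-Levi and Zhao [10] and Li and Simchi-Levi [11] give second-order upper and lower bounds when the allocation is learned. In these three papers every unit yields an outcome, so there is only one sample size. Carpentier and Munos [12] study adaptive stratified integration of noisy functions, without a finite pool. To our knowledge, the joint dependence on $m$ and $n$ has not been determined before.

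*(3) Balanced sampling.* We use the flight phase of Deville and Tillé [13] in the fast form of [14]. Keeping its fractional weights is akin to recombination [15], and the resulting integration rate is the classical one of stochastic quadrature [16]. Our ordering within clusters is in the spirit of [17]. We also use difference-based variance estimation [18], cross-fitted designs [19], and the van Trees argument [20] with an Assouad-type prior.

## 2 Problem setup

Let $(X_i,Y_i)$, $i\le n$, be i.i.d. from $P$, with $X_i\in[0,1]^d$. Features in $\mathbb R^d$ can first be mapped into the cube coordinatewise. The law $P_X$ is arbitrary. All features are observed, the budget is $m\le n$ labels, and $b=m/n$. The target is $\theta^*=\mathbb E Y$. The predictor $\hat f$ is trained on separate data and treated as fixed. Write

$$f(x)=\mathbb E(Y\mid X=x),\quad \varepsilon=Y-f(X),\quad v(x)=\sigma^2(x)=\mathbb E(\varepsilon^2\mid X=x),$$

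and put $r=f-\hat f$ and $R_i=Y_i-\hat f(X_i)$.

For a sampling rule $\pi$, the variance in [1, Theorem 1(a)] is

$$V_0(\pi)=\operatorname{Var}f(X)+\mathbb E\{v(X)/\pi(X)\}.$$

For $\tau\in(0,1)$ define

$$V_\tau=\inf\{V_0(\pi):\tau b\le\pi\le1,\ \mathbb E\pi(X)\le b\},\qquad V_*=\operatorname{Var}f(X)+\frac{\{\mathbb E\sigma(X)\}^2}{b}.$$

By Cauchy–Schwarz $V_*\le V_\tau$, with equality if $\tau\le\sigma/\mathbb E\sigma\le1/b$. The default rule of [1] has floor $b/2$, so its variance $V_0$ is at least $V_{1/2}$ for every uncertainty model.

A *procedure* sees all features and an independent random seed, queries labels one at a time in any adaptive way, and returns an estimate $T$. Its expected number of queries must be at most $m$. Its *excess risk* is

$$\mathcal R(T,P)=m\,\mathbb E(T-\theta^*)^2-bV_* .$$

## 3 Balanced active inference on clusters

The tuning parameters are a number of cells $K=2^{Jd}\le n$, a retention rate $\rho\in[b,1]$, an integer $p\ge1$, and the floor $\tau$. Let $\phi(x)\in\mathbb R^q$ list the monomials of degree less than $p$. Put $k=\rho K$, and require $1\le k\le m/(6q+18)$. A level-$j$ cell is a dyadic cube of side $2^{-j}$. Unspecified choices and ties are settled by fixed measurable rules.

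**Balanced thinning.** Cut the instances in each level-$J$ cell into as few clusters of size at most $\lceil n/K\rceil$ as possible. There are at most $2K$ clusters, with sizes $N_c\le2n/K$. Give cluster $c$ the initial value $a_c=\rho$ and the balancing vector $z_c=(1,\sum_{i\in c}\phi(X_i))$.

Let $J'$ be the largest integer with $2^{J'd}\le k$. While some level-$J'$ cell contains $q+2$ clusters with $0<a_c<1$, choose a nonzero vector $u$ supported on them with $\sum_cu_cz_c=0$. Move $a$ along $u$ or $-u$ until one of these coordinates reaches $0$ or $1$, choosing the sign at random so that the step has mean zero.

At the end, the $k_0$ clusters with $a_c>0$ *survive*. Each instance in $c$ receives weight $\omega_c=a_c/(\rho n)$, and $W_c=N_c\omega_c$. When $\rho=1$ no move is made.

**Balanced ordering.** Split each surviving cluster into halves $(c,1)$ and $(c,2)$, whose sizes $N_{ce}$ differ by at most one. Put $W_{ce}=N_{ce}\omega_c$. The halves with index $e$ form *fold* $e$.

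For each half, build a binary tree of depth $u_0=\lceil\log_2(m/k)\rceil$ by bisecting its level-$J$ cell along the coordinates in cyclic order. Order the instances in each leaf uniformly at random. At an internal node whose first child holds a fraction $w$ of its instances, draw an independent $U\sim\mathrm{Unif}[0,1)$. Merge the two lists so that, for every $M$, the first $M$ entries contain $\lfloor Mw+U\rfloor$ entries of the first list.

**Uncertainty measure.** Given a pilot sample in a half, form as many pairs as possible inside each leaf. Pass leftover instances up the tree, pairing two whenever they meet. Let $\hat v_{ce}$ be the average of $(R_i-R_j)^2/2$ over the pairs, and zero if there is no pair.

**Algorithm 1.**

1. Perform the thinning and ordering, and set $m'=m-3k_0$.
2. Label the first $M^0_{ce}=\lceil\tau m'W_{ce}\rceil$ instances of each half, and compute $\hat v_{ce}$.
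3. For $e=1,2$, let $y^{(e)}$ minimize $\sum_cW_c\hat v_{c,3-e}/y_c$ over
$$\mathcal Y=\Big\{y:\ \tau\le y_c\le\rho/b,\ \sum_cW_cy_c\le1\Big\}.$$
4. Extend the labeled part of each half to its first $M_{ce}=\lceil m'W_{ce}y_c^{(e)}\rceil$ instances. Give these instances weight $w_i=W_{ce}/M_{ce}$, and all other instances weight zero.
5. Return
$$\tilde\theta=\frac1n\sum_i\hat f(X_i)+\sum_iw_iR_i,$$
$$\hat V=\sum_iw_i(Y_i-\tilde\theta)^2+\frac12\sum_{c,e}W_c\hat v_{c,3-e}\Big(\frac1{by_c^{(e)}}-1\Big).$$

**Remark 1.** The sample sizes in each fold depend only on labels from the other fold. The pilot labels can therefore be reused without creating bias.

## 4 Theoretical properties

We use three assumptions.

**Assumption 1.** $\mathbb E\{Y^2+\hat f(X)^2\}<\infty$.

**Assumption 2.** $1/L\le v\le L$ and $\mathbb E(\varepsilon^4\mid X)\le L^2$.

**Assumption 3.** The derivatives of $r$ of order at most $\ell=\lceil\beta\rceil-1$ are bounded by $L$, and those of order $\ell$ are $(\beta-\ell)$-Hölder with constant $L$. Also, $|\sigma(x)-\sigma(x')|\le L\|x-x'\|^\gamma$.

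Assumption 1 is implied by Assumption 2 of [1], and it suffices for the limit theorem without thinning. The other two are used for rates. Fix $L\ge16$, $0<\gamma\le1$ and $0<\beta\le2\gamma+d$, and let $\mathcal P$ be the class of laws satisfying all three assumptions. Put $\alpha=\max(\beta,2\gamma)$ and

$$\psi=m^{-2\beta/d}+m^{-\alpha/(\alpha+d)}+n^{-2\gamma/(2\gamma+d)}.$$

For this class we take $p=\lceil\beta\rceil$, $\tau=1/L$, and

$$(\rho,K)=\begin{cases}(1,\ m^{d/(2\gamma+d)}),&\beta\le2\gamma,\\ (Lb,\ n\psi),&\beta>2\gamma,\end{cases}\tag{1}$$

with $K$ rounded up to a power of $2^d$.

**Theorem 1 (Asymptotic normality and excess risk for mean estimation).** *Under Assumption 1, Algorithm 1 always uses at most $m$ labels, and $\mathbb E\tilde\theta=\theta^*$.*

*(a) Fix $P$, $p$ and $\tau$. Let $\rho=1$, $K\to\infty$ and $K/m\to0$, with $n\ge m$ arbitrary. If $\liminf bV_\tau>0$, which is automatic when $\mathbb E\varepsilon^2>0$, then*

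$$\sqrt{n/V_\tau}\,(\tilde\theta-\theta^*)\xrightarrow{d}\mathcal N(0,1),\qquad \hat V/V_\tau\xrightarrow{p}1.\tag{2}$$

*(b) With the tuning (1), there are $C$ and $m_0$, depending only on $(d,\beta,\gamma,L)$, such that for all $m\ge m_0$ and $n\ge Lm$,*

$$\sup_{P\in\mathcal P}\mathcal R(\tilde\theta,P)\le C\psi.$$

*Moreover, for each $P\in\mathcal P$, (2) holds as $m\to\infty$, with $V_\tau=V_*$.*

Call a procedure *traditional* if it visits the instances once, in order, and labels each with conditional probability at most $\Lambda b$, for a fixed $\Lambda\ge1$. That probability may depend on all features and all earlier labels. This covers the batch and sequential sampling schemes of [2] whenever their probabilities are at most a constant times $b$. The oracle probabilities on $\mathcal P$ are at most $Lb$.

**Theorem 2 (Lower bounds).** *Let $\hat f=0$. There are $c>0$ and $m_0$, depending only on $(d,\beta,\gamma,L)$ and, in (b), on $\Lambda$, such that the following hold for $m\ge m_0$ and $n\ge Lm$.*

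*(a) Every procedure that is unbiased on $\mathcal P$ satisfies $\sup_{\mathcal P}\mathcal R\ge c\psi$. If $d>\alpha(\alpha-\gamma)/\gamma$, this holds for every procedure.*

*(b) Every traditional procedure that is unbiased on $\mathcal P$ satisfies $\sup_{\mathcal P}\mathcal R\ge c\,m^{-2\gamma/(2\gamma+d)}$, however large $n$ is.*

The proofs are in Appendix A. The three terms of $\psi$ have different sources. The first is the error of integrating $r$ from $m$ locations. The second trades the cost of learning one noise level per cluster against the error caused by using few clusters. The third arises because a finite pool limits how tight a cluster can be.

For example, take $d=10$, $\beta=3$ and $\gamma=1$. Unbiased traditional procedures cannot beat $m^{-1/6}$. Algorithm 1 attains $m^{-3/13}+n^{-1/6}$, and no procedure has a better rate.

**Remark 2.** Theorem 1(a) uses no analogue of Assumptions 3–5 of [1]. We also do not rely on the proof there, which needs an additional sign condition. Its constraint balances the uncertainty $\hat u$, whereas its Assumption 5 approximates $r$ by $\operatorname{sgn}(r)\hat u$. If $\hat u\equiv1$ and $r=\pm1$ with equal probability, simple random sampling meets the constraint and that assumption holds, yet the variance is $V_0+1/b-1$.

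## 5 Discussion

Unlabeled instances carry no information about the noise level, but they can reduce the cost of not knowing it. They let a design concentrate its labels while remaining balanced.

Several questions remain open. We have not determined the rate for $\gamma>1$ or $\beta>2\gamma+d$, or for biased procedures when $d\le\alpha(\alpha-\gamma)/\gamma$. The tuning (1) uses the smoothness parameters. If they are misspecified, the estimator stays unbiased and within budget, but our limit theorem for $\rho<1$ need not apply. The results here are theoretical, and we report no experiments.

# Appendix

## A Proof

Let $\mathcal G$ be generated by the features and the thinning. Let $\mathcal H_e$ be generated by $\mathcal G$ and the orderings and all labels of fold $e$. Then $\mathcal H_1$ and $\mathcal H_2$ are independent given $\mathcal G$, and $M_{ce}$ is $\mathcal H_{3-e}$-measurable.

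Let $P_n$ be the empirical measure, and let $\mu$ put mass $\omega_c$ on each instance of $c$. Write $h=K^{-1/d}$, and let $v_c$ and $v_{ce}$ be the averages of $v$ over a cluster and a half. Sums run over surviving clusters, and terms involving the sample size of an empty half are omitted.

### A.1 Technical Lemmas

**Lemma 1 (Thinning).** *The measure $\mu$ has total mass one, $k_0\le(q+3)k$, and $\mathbb E(\mu\mid X_{1:n})=P_n$. If $g_0$ is a polynomial of degree less than $p$ on each level-$J'$ cell, then*

$$\mathbb E\{\mu(g)-P_n(g)\}^2\le\frac{2(q+2)}k\|g-g_0\|_\infty^2.$$

*If $\rho=1$, then $\mu=P_n$.*

*Proof.* Each move fixes at least one more coordinate, so the process stops. The vector $a$ is a martingale, and $\sum_ca_cz_c$ is preserved in each level-$J'$ cell. This gives the conditional mean and $\mu(g_0)=P_n(g_0)$, hence also the total mass. At most $\sum_ca_c\le2k$ coordinates equal one, and at most $(q+1)k$ are fractional.

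Put $g_c=\sum_{i\in c}(g-g_0)(X_i)$. The steps are orthogonal and each changes at most $q+2$ coordinates. By Cauchy–Schwarz,

$$\operatorname{Var}\Big(\sum_ca_cg_c\,\Big|\,X_{1:n}\Big)\le(q+2)\sum_cg_c^2\operatorname{Var}(a_c\mid X_{1:n})\le(q+2)\rho\sum_cg_c^2,$$

where these sums run over all clusters. Divide by $(\rho n)^2$ and use $\sum_cN_c^2\le2n^2/K$. ∎

Consequently $m'\ge m/2$ and $m/m'\le1+Ck/m$. Also $\omega_c\le1/m$. For a nonempty half, $y\in\mathcal Y$ and $M=\lceil m'W_{ce}y_c\rceil$, the definitions give

$$W_c\le3W_{ce}\le\frac{CM^0_{ce}}m,\qquad \frac{W_{ce}}M\le\frac Cm,\qquad 0\le\frac1{m'y_c}-\frac{W_{ce}}M\le\frac C{mM^0_{ce}}.\tag{3}$$

A cluster with an empty half is a singleton. Hence the clusters having a half with no pilot pair have total weight at most $Ck/m$.

**Lemma 2 (Ordering and pairing).** *Consider a half of size $N$ and a fixed $1\le M\le N$. Each instance is among the first $M$ with probability $M/N$. For a function $g$, let $s^2(g)$ be its variance over the half, with divisor $N$, and put*

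$$\Gamma_g(M)=\sum_{\text{internal nodes }\nu}\operatorname{osc}_\nu(g)^2+M\max_{\text{leaves }\nu}\operatorname{osc}_\nu(g)^2 ,$$

*where $\operatorname{osc}_\nu$ is the oscillation on the box $\nu$. The sum of $g$ over the first $M$ instances has variance at most $\min\{Ms^2(g),\Gamma_g(M)\}$. For any pilot of size $M$, the pairs satisfy $\sum\{g(X_i)-g(X_j)\}^2\le\Gamma_g(M)$.*

*Proof.* Let node $\nu$ hold $N_\nu$ instances, of which $M_\nu$ are selected. Let its children be $\nu'$ and $\nu''$, and put $w_\nu=N_{\nu'}/N_\nu$. Given the randomness at the strict ancestors of $\nu$, the count $M_{\nu'}$ is the unbiased rounding of $w_\nu M_\nu$. Induction gives $\mathbb EM_\nu=MN_\nu/N$, and hence the inclusion probabilities.

Reveal the tree from the root. The centered sum splits into orthogonal terms $(M_{\nu'}-w_\nu M_\nu)(\bar g_{\nu'}-\bar g_{\nu''})$, where bars denote node averages, and simple random sampling errors at the leaves. A leaf error has conditional variance at most $M_\nu s_\nu^2(g)$. Unbiased rounding has the least variance among integer variables with a given mean, so its variance is at most $\min\{1/4,M_\nu w_\nu(1-w_\nu)\}$. The first of these bounds gives $\Gamma_g(M)$. The second gives $Ms^2(g)$ by the analysis of variance identity.

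Finally, at most one pair is formed at each internal node. ∎

Let $y^*$ minimize $\Phi(y)=\sum_cW_cv_c/y_c$ over $\mathcal Y$. It is $\mathcal G$-measurable. Put $x_c^{(e)}=1/y_c^{(e)}-1/y_c^*$, so that $|x_c^{(e)}|\le1/\tau$.

**Lemma 3 (Allocation).**

$$\tau\sum_cW_cv_c(x_c^{(e)})^2\le\Phi(y^{(e)})-\Phi(y^*)\le\sum_cW_c|\hat v_{c,3-e}-v_c|\,|x_c^{(e)}|.$$

*Proof.* Use the identity

$$\frac1y-\frac1{y^*}=-\frac{y-y^*}{y^{*2}}+y\Big(\frac1y-\frac1{y^*}\Big)^2.$$

After multiplication by $W_cv_c$, the linear terms have a nonnegative sum by optimality of $y^*$. This proves the first inequality. For the second, subtract $\sum_cW_c\hat v_{c,3-e}x_c^{(e)}$, which is nonpositive by optimality of $y^{(e)}$. ∎

We have the decomposition

$$\tilde\theta-\theta^*=A+B+Q_1+Q_2,\qquad Q_e=D_e+Z_e,\tag{4}$$

where $A=P_nf-\theta^*$, $B=\mu(r)-P_nr$, and

$$D_e=\sum_{i\in\text{fold }e}(w_i-\omega_{c(i)})r(X_i),\qquad Z_e=\sum_{i\in\text{fold }e}w_i\varepsilon_i .$$

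**Lemma 4 (Moments).** *We have $\mathbb E(B\mid X_{1:n})=0$. Given $\mathcal H_{3-e}$, the variables $D_e$ and $Z_e$ are centered and uncorrelated, and*

$$\mathbb E(Z_e^2\mid\mathcal H_{3-e})=\sum_cW_{ce}^2v_{ce}/M_{ce}.$$

*For integrable $g(X,Y)$, both $\mu(g)$ and $\sum_iw_ig(X_i,Y_i)$ have mean $\mathbb Eg$, and both converge to it in probability as $k\to\infty$.*

*Proof.* Given $\mathcal H_{3-e}$, the sample sizes of fold $e$ are fixed. Its noises are independent, centered, and independent of its orderings. The moment statements therefore follow from Lemmas 1 and 2. For bounded $g$, the same decomposition and (3) give variances $O(1/k)$. Truncation and the identity for the means handle integrable $g$. ∎

Let $\hat v_e$ be the function on instances that equals $\hat v_{ce}$ on all of cluster $c$.

**Lemma 5 (Normality).** *Suppose that $k\to\infty$, $k/m\to0$, and*

$$m\,\mathbb E(B^2+D_1^2+D_2^2)\to0,\qquad \mathbb E\,\mu|\hat v_e-v|\to0\quad(e=1,2).\tag{5}$$

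*Define*

$$G(\nu,g)=\inf\{\nu(g/y):\tau\le y\le\rho/b,\ \nu(y)\le1\},\qquad \Sigma=b\operatorname{Var}f+G(P_X,v).$$

*If $\liminf\Sigma>0$, then $\sqrt{m/\Sigma}\,(\tilde\theta-\theta^*)\to\mathcal N(0,1)$ in distribution and $b\hat V/\Sigma\to1$ in probability.*

*Proof. Step 1: the optimal value.* Changing $g$ to $g'$ changes $G(\nu,g)$ by at most $\nu|g-g'|/\tau$. Averaging $y$ over a set on which $g$ is constant cannot increase the objective. By Jensen's inequality and (5), replacing $v$ by its cluster averages has expected $L^1(\mu)$ error tending to zero. Thus $\Phi(y^*)=G(\mu,v)+o_p(1)$.

If $g\ge0$ takes finitely many values, $G(\nu,g)$ depends on $\nu$ only through the masses of the level sets. Suppose the $\nu'$-masses are at most $1+\epsilon$ times the $\nu$-masses. The map $y\mapsto\tau+(y-\tau)/(1+\epsilon)$ sends rules that are constant on level sets and feasible for $\nu$ to rules feasible for $\nu'$. Hence $G(\nu',g)\le(1+\epsilon)^2G(\nu,g)$, whatever the cap $\rho/b$.

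By Lemma 4 the $\mu$-masses converge to the $P_X$-masses, and null level sets almost surely contain no instance. Apply the comparison in both directions and approximate $v$ in $L^1(P_X)$ by such $g$. This gives

$$\Phi(y^*)=G(P_X,v)+o_p(1).\tag{6}$$

*Step 2: replacing the allocation.* Define $M^*_{ce}$, $w_i^*$ and $Z_e^*$ using $y^*$ in both folds. The total rounding error is negligible, because for every $t>0$,

$$\mathbb E\sum_{c,e}W_{ce}v_{ce}/M^0_{ce}\le Ctk/m+\mathbb E(v-t)_+ .\tag{7}$$

By Lemma 2, each position of an ordering holds a uniformly distributed instance. The difference between the averages of its first $M$ and first $M^*$ noises therefore has variance $v_{ce}|1/M-1/M^*|$. By (3) and (7),

$$m\,\mathbb E(Z_e-Z_e^*)^2\le C\,\mathbb E\sum_cW_cv_c|x_c^{(e)}|+o(1).$$

This tends to zero by Cauchy–Schwarz, Lemma 3 and (5).

*Step 3: the limit.* Given $\mathcal G$ and the orderings, $\sqrt m\sum_iw_i^*\varepsilon_i$ is a sum of independent centered terms with total variance $m\sum_iw_i^{*2}v(X_i)$. By (3) and (7), the mean of this variance given $\mathcal G$ is $\Phi(y^*)+o_p(1)$. The part due to $v\wedge t$ has conditional variance $O(t^2/m)$ by Lemma 2. The rest has expectation at most $C\,\mathbb E(v-t)_+$. The total variance is therefore $G(P_X,v)+o_p(1)$.

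Since $w_i^*\le C/m$ and $\mathbb E(w_i^*\mid X_{1:n})=1/n$, the expected Lindeberg sum at level $\epsilon$ is at most

$$C\,\mathbb E\big[\varepsilon^2\mathbf 1\{|\varepsilon|>\epsilon\sqrt m/C\}\big]\to0.$$

The term $\sqrt mA=\sqrt b\sqrt nA$ is $\mathcal G$-measurable, and $\sqrt nA$ obeys the ordinary central limit theorem. Conditioning in the characteristic function proves normality.

Finally, (5) and (6) show that each minimum in line 3 of Algorithm 1 equals $G(P_X,v)+o_p(1)$. Lemma 4 and (5) give $\sum_iw_i(Y_i-\tilde\theta)^2\to\operatorname{Var}Y$ and $\mu(\hat v_e)\to\mathbb Ev$ in probability. Hence $b\hat V=\Sigma+o_p(1)$. ∎

### A.2 Proof of Theorem 1

For $y\in\mathcal Y$ we have $m'\omega_cy_c\le1$, so $M^0_{ce}\le M_{ce}\le N_{ce}$. Since $N_{ce}\le(N_c+1)/2$,

$$\sum_{c,e}M_{ce}\le\sum_{c,e}\Big(\tfrac12m'W_cy_c^{(e)}+\tfrac32\Big)\le m'+3k_0=m .$$

Unbiasedness follows from (4) and Lemma 4.

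**Part (a).** Here $B=0$ and $\Sigma=bV_\tau$, so it suffices to verify (5).

Fix $\epsilon\in(0,1)$. Choose a Lipschitz $g$ and a bounded $\varepsilon'$ with $\mathbb E(\varepsilon'\mid X)=0$, such that $\|r-g\|_2+\|\varepsilon-\varepsilon'\|_2\le\epsilon$. Such an $\varepsilon'$ is obtained by truncating $\varepsilon$ and recentering. Put $v'=\mathbb E(\varepsilon'^2\mid X)$, and choose a continuous $g'$ with $\|v'-g'\|_1\le\epsilon$. Then $\|v-g'\|_1\le C\epsilon$. In this part, $C$ does not depend on $\epsilon$.

By Lemma 2, (3) and $h\to0$,

$$m\,\mathbb ED_e^2\le C\,\mathbb E\sum_cW_{ce}s_{ce}^2(r)\le C\epsilon^2+o(1).$$

Let $\operatorname{ave}_{ce}$ denote the average over the paired pilot instances, taken as zero if there are none. By Lemma 2 and (3), every $u(X,Y)\ge0$ satisfies

$$\mathbb E\sum_cW_c\operatorname{ave}_{ce}(u)\le6\,\mathbb Eu.\tag{8}$$

Define $\hat v'_{ce}$ using $g(X)+\varepsilon'$ in place of $R$. Cauchy–Schwarz and (8) give $\mathbb E\sum_cW_c|\hat v_{ce}-\hat v'_{ce}|\le C\epsilon$.

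Suppose the half has a pilot pair. Given $\mathcal G$ and the ordering, $\hat v'_{ce}$ has mean $\operatorname{ave}_{ce}(v')+O(h^2)$ and variance $O(1/M^0_{ce})$. The fluctuations are negligible because $\sum_cW_c/M^0_{ce}\le Ck/m$. Replacing $v'$ by $g'$ costs at most $6\epsilon$ by (8), and $g'$ oscillates by $o(1)$ on each cluster. The remaining clusters have total weight $O(k/m)$, and $g'$ is bounded.

Thus $\mathbb E\mu|\hat v_e-g'|\le C\epsilon+o(1)$. Since $\mathbb E\mu|g'-v|\le C\epsilon$, letting $\epsilon\to0$ proves (5).

**Part (b).** *Step 1: the tuning.* For large $m$, the choice (1) is admissible and $K\ge k\ge m^{d/(\alpha+d)}$. It satisfies

$$k/m+h^{2\gamma}\le C\psi,\qquad\text{and, if }\rho<1,\qquad mk^{-1-2\beta/d}+k^{-1-2\gamma/d}\le C\psi.\tag{9}$$

For $\beta\le2\gamma$ this is immediate. For $\beta>2\gamma$ we have $k\asymp m\psi$. Then (9) follows from $(n\psi)^{-2\gamma/d}\le\psi$, $(m\psi)^{-\beta/d}\le\psi$ and $\beta\le2\gamma+d$.

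Apply Lemma 1 with Taylor polynomials of $r$, and with piecewise constant approximations of $\sigma$. By (9),

$$m\,\mathbb EB^2\le C\psi,\qquad \mathbb E\{\mu(\sigma)^2\}\le(\mathbb E\sigma)^2+C\psi.\tag{10}$$

*Step 2: imbalance within clusters.* Put $\beta_1=\min(\beta,1)$. A box at depth $u$ has diameter at most $Ch2^{-u/d}$. Since $\sum M_{ce}\le m$ and $h^dk=\rho$,

$$\begin{aligned}\frac1m\sum_{c,e}\Gamma_r(M_{ce})&\le Ch^{2\beta_1}\Big\{\frac km\sum_{u<u_0}2^{u(1-2\beta_1/d)}+\Big(\frac km\Big)^{2\beta_1/d}\Big\}\\&\le C\Big(\frac\rho m\Big)^{2\beta_1/d}+C\frac km h^{2\beta_1}\log m\le C\psi.\end{aligned}\tag{11}$$

In the last step, $h^{2\beta_1}\log m$ is bounded. Also $(\rho/m)^{2\beta_1/d}$ is at most $m^{-2\beta/d}$ if $\beta\le1$, and at most $h^2\le h^{2\gamma}$ otherwise. Lemma 2 and (3) now give

$$m\,\mathbb ED_e^2\le C\psi.\tag{12}$$

*Step 3: the learned allocation.* Write $\|x\|_W^2=\sum_cW_cx_c^2$. Consider a half with a pilot pair, and condition on $\mathcal G$ and the ordering. The variance of $\hat v_{ce}$ is at most $C/M^0_{ce}$. Its mean is $v_c+O(h^\gamma)$ plus the average of $\{r(X_i)-r(X_j)\}^2/2$ over the pairs. That average is bounded, so by Lemma 2 its square is at most $C\Gamma_r(M^0_{ce})/M^0_{ce}$. The other clusters contribute $O(k/m)$. By (3), (9) and (11),

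$$\mathbb E\sum_cW_c(\hat v_{ce}-v_c)^2\le C\psi.\tag{13}$$

Since $v_c\ge1/L$, Lemma 3 and Cauchy–Schwarz yield

$$\mathbb E\|x^{(e)}\|_W^2+\mathbb E\{\Phi(y^{(e)})-\Phi(y^*)\}\le C\psi.\tag{14}$$

The allocation $y_c=\sqrt{v_c}/\sum_{c'}W_{c'}\sqrt{v_{c'}}$ lies in $[1/L,L]$, and is feasible because $\rho/b\ge L$. Now $v_c$ is the squared cluster average of $\sigma$ plus the cluster variance of $\sigma$. So $\sqrt{v_c}$ exceeds that average by at most $Ch^{2\gamma}$. By (10),

$$\mathbb E\Phi(y^*)\le\mathbb E\{\mu(\sigma)+Ch^{2\gamma}\}^2\le(\mathbb E\sigma)^2+C\psi.\tag{15}$$

*Step 4: the noise.* Write $W_{c1}v_{c1}=W_c(v_c/2+t_c)$, so that $W_{c2}v_{c2}=W_c(v_c/2-t_c)$. Then $|t_c|\le C(h^\gamma+1/N_c)$. Since $W_c/N_c\le1/m$, we get $\|t\|_W^2\le C\psi$. By Lemma 4,

$$m\sum_e\mathbb EZ_e^2\le\Big(1+\frac{Ck}m\Big)\,\mathbb E\Big[\frac12\sum_e\Phi(y^{(e)})+\|t\|_W\|x^{(1)}-x^{(2)}\|_W\Big].$$

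By (14) and (15), this is at most $(\mathbb E\sigma)^2+C\psi$.

*Step 5: covariance between folds.* Let $E_{ce}$ be the sum of the pilot noises of a half, and put

$$Z_e^0=\sum_c\frac{E_{ce}}{m'y_c^*},\qquad \Delta_e=\sum_c\Big(\frac{W_{ce}}{M_{ce}}-\frac1{m'y_c^*}\Big)E_{ce}.$$

Given $\mathcal G$, all orderings and all pilot labels, the remaining noises are independent and centered. We may therefore replace $Q_e$ by $Z_e^0+D_e+\Delta_e$ in $\mathbb E(Q_1Q_2)$. Each of these three terms is centered given $\mathcal H_{3-e}$, and $Z_e^0$ is $\mathcal H_e$-measurable. Hence

$$\mathbb E(Q_1Q_2)=\mathbb E\{(D_1+\Delta_1)(D_2+\Delta_2)\}.$$

By (3), $M^0_{ce}\le mW_c+1$ and (14),

$$m\,\mathbb E\Delta_e^2\le\frac Cm\,\mathbb E\sum_cM^0_{ce}\big\{(x_c^{(e)})^2+(M^0_{ce})^{-2}\big\}\le C\psi.$$

With (12), this gives $m|\mathbb E(Q_1Q_2)|\le C\psi$.

The terms $A$, $B$ and $Q_1+Q_2$ are orthogonal, and $m\,\mathbb EA^2=b\operatorname{Var}f$. Adding the bounds proves $\mathcal R\le C\psi$. Finally, (10), (12) and (13) imply (5), and here $\Sigma=bV_*=bV_\tau$. Lemma 5 gives (2). ∎

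### A.3 Proof of Theorem 2

Notation introduced here is local to this subsection. We may assume that $\bar{\mathcal R}=\sup_{\mathcal P}\mathcal R$ is finite.

**The prior.** Let $P_X$ be uniform on $2H$ points at mutual distance at least $cH^{-1/d}$. Group them into $H$ pairs, and let $\chi=\pm1$ distinguish the two points of a pair. On pair $j$, let $Y\mid X$ be Gaussian with

$$\sigma=1+\delta\zeta_j\chi,\qquad f=t\sigma+a\zeta_j'.$$

The $\zeta_j$ and $\zeta_j'$ are independent uniform signs. Independently, $t$ has density $\lambda(t)\propto(1-t^2/\eta^2)^2$ on $[-\eta,\eta]$, where $\eta\le1$. This density has Fisher information $10/\eta^2$.

Extend $\sigma-1$ and $f-t$ to the cube by disjoint smooth bumps. For a small constant $c_0>0$, all these laws lie in $\mathcal P$ provided

$$\delta\le c_0H^{-\gamma/d},\qquad a+\eta\delta\le c_0H^{-\beta/d}.\tag{16}$$

Every choice below satisfies (16) once the constant $\epsilon>0$ is small enough. We have $\mathbb E\sigma=1$, $\theta^*=t+aH^{-1}\sum_j\zeta_j'$ and $\operatorname{Var}f\le(a+\eta\delta)^2$. From now on, expectations include the prior.

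**A van Trees inequality with remainder.** Let $M_j$ count the queries at pair $j$, and put $M=\sum_jM_j$. The score for $t$, including the prior, is

$$S=\sum_{\text{queries}}\frac{Y_i-f(X_i)}{\sigma(X_i)}+\frac{\lambda'(t)}{\lambda(t)}.$$

Given the parameters, the sum is a martingale in the order of the queries. Hence $\mathbb ES^2=\mathbb EM+10/\eta^2$. Integration by parts in $t$ gives $\mathbb E\{(T-\theta^*)S\}=1$. Differentiation under the expectation is justified because there are at most $n$ Gaussian observations and the risk is bounded.

If $T$ is unbiased, differentiating its mean gives the same identity without the prior score. In that case every term $10/\eta^2$ below can be deleted.

Let $\mathcal D$ consist of the features, the seed, the observed labels and $t$. Expanding a square, and using that $T$ is $\mathcal D$-measurable,

$$m\,\mathbb E(T-\theta^*)^2\ge2-\frac{\mathbb ES^2}m+\frac1m\,\mathbb E\operatorname{Var}(m\theta^*+S\mid\mathcal D).$$

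Put $s=m/H$ and $s'=(1-\delta^2)s$. Let $U_j$ and $B_j$ be the sums of $\chi Y$ and of $\chi$ over the queries at pair $j$. Up to a $\mathcal D$-measurable term, $m\theta^*+S$ equals

$$\frac1{1-\delta^2}\sum_j\big\{-\delta\zeta_jU_j-a\zeta_j'(M_j-s')+a\delta\zeta_j\zeta_j'B_j\big\}.$$

The likelihood factorizes over pairs, even under adaptive querying. So the vectors $(\zeta_j,\zeta_j')$ are independent given $\mathcal D$.

Let $\mathcal A_j$ be the event that all four posterior probabilities of $(\zeta_j,\zeta_j')$ are at least $1/8$. On $\mathcal A_j$, any posterior variance is at least half the variance under uniform signs. Under uniform signs, $\zeta_j$, $\zeta_j'$ and $\zeta_j\zeta_j'$ are orthonormal. Therefore

$$\bar{\mathcal R}\ge1-\frac{\mathbb EM}m+\frac1{2m}\sum_j\mathbb E\big[\mathbf 1_{\mathcal A_j}\{\delta^2U_j^2+a^2(M_j-s')^2\}\big]-b(a+\eta\delta)^2-\frac{10}{m\eta^2}.\tag{17}$$

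**Two estimates.** Suppose $a,\eta\le\delta$ and $\delta$ is small. Draw independent standard normals $g_{jl}$, and answer the $l$th query at pair $j$ by $f+\sigma\chi g_{jl}$. This produces the correct law. With $G_j(l)=\sum_{i\le l}g_{ji}$,

$$|U_j-G_j(M_j)|\le3\delta\sum_{l\le M_j}(1+|g_{jl}|).\tag{18}$$

Next, consider the likelihood ratio of an alternative value of $(\zeta_j,\zeta'_j)$ to the true one. It is a martingale. Stop it when it leaves $[2/3,4/3]$, or after $N$ queries at pair $j$. Each such query adds conditional variance at most $C\delta^2$, since the two Gaussian means and standard deviations differ by $O(\delta)$. If all ratios end in $[2/3,4/3]$, then $\mathcal A_j$ holds. Chebyshev's inequality gives

$$\mathbb P(\mathcal A_j^c,\ M_j\le N)\le C\delta^2\,\mathbb E(M_j\wedge N).\tag{19}$$

This also holds conditionally on the features and the seed.

**The term $m^{-2\beta/d}$.** We may assume $\beta<d/2$, since otherwise the second term of $\psi$ dominates. Take $H=2m$, $\delta=0$, $\eta=1$ and $a=\epsilon H^{-\beta/d}$. In expectation at least $m$ pairs receive no query, and $\mathcal A_j$ holds at each of them. Since $s'=1/2$ and $b\le1/16$, (17) gives

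$$\bar{\mathcal R}\ge\frac{a^2}8-\frac{a^2}{16}-\frac{10}m\ge c\,m^{-2\beta/d}.$$

**The term $m^{-\alpha/(\alpha+d)}$.** Take $H=\lceil m^{d/(\alpha+d)}\rceil$, so that $s\asymp H^{\alpha/d}$. Put $\delta=\eta=\epsilon s^{-1/2}$ and $a=\epsilon/s$.

There is an absolute $\kappa>0$ such that, for large $s$,

$$\mathbb P\Big(\min_{|l-s|\le2\kappa s}|G_j(l)|\ge2\kappa\sqrt s\Big)\ge\frac78.\tag{20}$$

Indeed, $|G_j(\lfloor s\rfloor)|\le(2\kappa+\kappa^{1/4})\sqrt s$ has probability $O(\kappa^{1/4})$. By Kolmogorov's inequality, the walk deviates from $G_j(\lfloor s\rfloor)$ by more than $\kappa^{1/4}\sqrt s$ in this window with probability $O(\kappa^{1/2})$.

Averaged over $j$, the event $M_j\le2s$ has probability at least $1/2$ by Markov's inequality. By (18) and (19), its intersections with $\mathcal A_j^c$ and with $\{|U_j-G_j(M_j)|>\kappa\sqrt s\}$ each have probability at most $1/16$, when $\epsilon$ is small.

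Combine these bounds with (20) and $s-s'=\epsilon^2$. With probability at least $1/4$, averaged over $j$, the event $\mathcal A_j$ holds and either $|M_j-s'|\ge\kappa s$ or $|U_j|\ge\kappa\sqrt s$. In both cases the braces in (17) are at least $\epsilon^2\kappa^2$. Hence

$$\bar{\mathcal R}\ge\frac{\epsilon^2\kappa^2}{8s}-\frac{4\epsilon^2}{s^2}-\frac{10}{\epsilon^2H}.$$

The last term is absent for unbiased procedures, and is $o(1/s)$ if $\alpha<d$. The condition $d>\alpha(\alpha-\gamma)/\gamma$ implies $\alpha<d$, because $\alpha\ge2\gamma$. In either case $\bar{\mathcal R}\ge c/s\asymp m^{-\alpha/(\alpha+d)}$.

**The term $n^{-2\gamma/(2\gamma+d)}$, and part (b).** For part (a), call every instance eligible and put $n'=n$. For part (b), generate the labeling decisions from independent uniforms included in the seed. Call an instance eligible if its uniform is at most $\Lambda b$, and put $n'=\min(n,\Lambda m)$. Only eligible instances can be queried.

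Take

$$H=\lceil n'^{\,d/(2\gamma+d)}\rceil,\quad \nu=n'/H,\quad\delta=\epsilon\nu^{-1/2},\quad a=0,\quad\eta=\min(\delta,\ \epsilon H^{-\beta/d}/\delta).$$

The number of eligible instances at each pair is binomial with mean $\nu$. Let $\Omega$ be the event that all these numbers are at most $2\nu$. Then $\mathbb P(\Omega^c)\le He^{-\nu/3}$, so $\mathbb E(M\mathbf 1_{\Omega^c})=o(1)$ by Cauchy–Schwarz.

Condition on features and a seed in $\Omega$, so that $M_j\le2\nu$. The variable $G_j=G_j(M_j)$ is the terminal value of a martingale with predictable variation $M_j$. Wald's identity and the Burkholder–Rosenthal inequality give

$$\mathbb EG_j^2=\mathbb EM_j,\qquad \mathbb EG_j^4\le C\,\mathbb E(M_j^2+M_j)\le C\nu\,\mathbb EM_j.$$

By (19) and Cauchy–Schwarz, $\mathbb E(G_j^2\mathbf 1_{\mathcal A_j^c})\le C\epsilon\,\mathbb EM_j$. By (18), Cauchy–Schwarz and Wald's identity, $\mathbb E(U_j-G_j)^2\le C\epsilon^2\,\mathbb EM_j$. For small $\epsilon$, therefore,

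$$\mathbb E(\mathbf 1_{\mathcal A_j}U_j^2)\ge\tfrac12\mathbb E(\mathbf 1_{\mathcal A_j}G_j^2)-\mathbb E(U_j-G_j)^2\ge\tfrac14\mathbb EM_j.$$

Remove the conditioning and insert this in (17). Since $\mathbb EM\le m$, for large $m$,

$$\bar{\mathcal R}\ge1-\frac{\mathbb EM}m+\frac{\delta^2\{\mathbb EM-o(1)\}}{8m}-\eta^2\delta^2-\frac{10}{m\eta^2}\ge\frac{\delta^2}{10}-\frac{10}{m\eta^2}.$$

Here $\delta^2\asymp n'^{-2\gamma/(2\gamma+d)}$. For unbiased procedures the last term is absent. This proves part (b) and the third term of part (a).

For biased procedures, the third term is needed only when it exceeds the second. In that case $\alpha=\beta>2\gamma$ and $\delta^2\ge c\,m^{-\beta/(\beta+d)}$. Then $\eta\delta\asymp\delta^{\beta/\gamma}$, and

$$m\eta^2\delta^2\ge c\,m^{1-\beta^2/\{\gamma(\beta+d)\}}\to\infty,$$

because $d>\beta(\beta-\gamma)/\gamma$. So $10/(m\eta^2)=o(\delta^2)$, and the bound holds again.

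The largest of the three terms is at least $\psi/3$, which completes the proof. ∎
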